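# A short proof of the max-canonical form for class proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive and unlabeled data do not, in general, determine the fraction of positives among the unlabeled examples. The main theorem of Jain, White, Trosset and Radivojac (2016) describes this ambiguity exactly. The feasible fractions form an interval, its right endpoint gives an identifiable representation of every mixture, and the error of that endpoint has a closed form. We give a short, self-contained proof of the whole theorem. It rests on the observation that removing the known component in two steps has the same effect as removing it in one. A single threshold therefore governs both the mixture and all of its possible second components, and the three claims are read off from one formula. The argument also covers second components restricted to a closed convex family containing the known component.

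## 1 Introduction

Many data sets record only one of two classes. A disease registry lists diagnosed patients, but the general population contains both healthy and undiagnosed people. A retailer sees who bought a product, but not who else would have wanted it. In each case, one would like to know what share of the unlabeled population is positive.

In formal terms, the distribution $\mu$ of the unlabeled data is a mixture

$$\mu=\alpha\mu_1+(1-\alpha)\mu_0, \tag{1}$$

where $\mu_1$ is the distribution of the positives, $\mu_0$ is that of the negatives, and $\alpha\in(0,1)$ is the *mixing proportion* or *class prior*. Only $\mu$ and $\mu_1$ can be sampled. Building on Blanchard et al. (2010), Jain et al. (2016, Section 2) characterized the solutions $(\alpha,\mu_0)$ of Equation 1 and singled out one of them, the *max-canonical form*.

We first state their theorem and prove it from the definitions. We then connect the proof to their results on transformed data. Finally, we compare it with earlier arguments, including the shortest one known to us.

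## 2 Identifiability and the canonical decomposition

Fix a probability measure $\mu_1$ on an arbitrary measurable space $(\mathcal X,\mathcal A)$. For a family $\mathcal P_0$ of probability measures that excludes $\mu_1$, let

$$\mathcal F(\mathcal P_0)=\{\alpha\mu_1+(1-\alpha)\mu_0:\ \alpha\in(0,1),\ \mu_0\in\mathcal P_0\}.$$

**Definition 1 (Identifiability).** The family $\mathcal F(\mathcal P_0)$ is *identifiable* if each of its members arises from exactly one pair $(\alpha,\mu_0)\in(0,1)\times\mathcal P_0$.

Table 1 defines the remaining notation. Inequalities between measures are required to hold on every set in $\mathcal A$.

*Table 1: Notation. The dependence on $\mu_1$ is suppressed.*

| Symbol | Definition |
|---|---|
| $\mathcal P_0^{\rm all}$ | All probability measures on $\mathcal A$ other than $\mu_1$ |
| $\mathcal Q_0$ | $\mathcal P_0^{\rm all}\setminus\mathcal F(\mathcal P_0^{\rm all})$ |
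| $A(\lambda)$ | $\{b\in(0,1):\lambda=b\mu_1+(1-b)\lambda_0\text{ for some }\lambda_0\in\mathcal P_0^{\rm all}\}$ |

By definition, a measure $\lambda\in\mathcal P_0^{\rm all}$ lies in $\mathcal Q_0$ if $A(\lambda)$ is empty, and in $\mathcal F(\mathcal P_0^{\rm all})$ otherwise.

**Theorem 2 (Jain et al., 2016).**

1. *$\mathcal F(\mathcal Q_0)$ is identifiable and equals $\mathcal F(\mathcal P_0^{\rm all})$.*
2. *For each $\mu\in\mathcal F(\mathcal P_0^{\rm all})$, there are $\alpha^*\in(0,1)$ and $\mu_0^*\in\mathcal Q_0$ with $A(\mu)=(0,\alpha^*]$ and $\mu=\alpha^*\mu_1+(1-\alpha^*)\mu_0^*$.*
3. *If this $\mu$ satisfies Equation 1 with $\alpha<\alpha^*$, then $\mu_0\in\mathcal F(\mathcal P_0^{\rm all})$ and $\alpha^*-\alpha=(1-\alpha)\max A(\mu_0)$.*

Thus, confining the negatives to $\mathcal Q_0$ makes the class prior unique and discards no mixture. When the true negatives lie outside $\mathcal Q_0$, Statement 3 gives the amount by which $\alpha^*$ overshoots.

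Although the theorem refers to all probability measures, only one ray of them matters for a given $\mu$. For a weight $a<1$, the equation $\mu=a\mu_1+(1-a)\mu_0$ has exactly one solution $\mu_0$ among finite signed measures, namely

$$\rho_a=\frac{\mu-a\mu_1}{1-a}=\mu_1+\frac{\mu-\mu_1}{1-a}. \tag{2}$$

Removing weight $a$ simply stretches the difference from $\mu_1$ by the factor $1/(1-a)$. Decomposing $\rho_a$ stretches it further, and so produces another point of the same ray.

### 2.1 Proof of Theorem 2

All three statements come from the following lemma, in which $(0,0]$ denotes the empty set.

**Lemma 3.** *For each $\mu\in\mathcal F(\mathcal P_0^{\rm all})$, there is $\alpha^*\in(0,1)$ such that, for $a<1$,*

$$\rho_a\in\mathcal P_0^{\rm all}\iff a\le\alpha^*. \tag{3}$$

*Moreover, for every $a\le\alpha^*$,*

$$A(\rho_a)=\Big(0,\ \frac{\alpha^*-a}{1-a}\Big]. \tag{4}$$

**Proof.**

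**Part 1: The threshold.** The set $I=\{a\in\mathbb R:a\mu_1\le\mu\}$ is closed and downward closed, because each condition $a\mu_1(B)\le\mu(B)$ defines such a set. By Equation 1, $I$ contains a positive number and $\mu-\mu_1=(1-\alpha)(\mu_0-\mu_1)\ne0$. A nonzero signed measure of total mass zero takes a negative value, so $1\notin I$. Hence $I=(-\infty,\alpha^*]$ with $\alpha^*\in(0,1)$. By Equation 2, $\rho_a$ has total mass one, differs from $\mu_1$, and is nonnegative exactly when $a\in I$. This proves Equation 3.

**Part 2: Two removals are one.** For $b\in(0,1)$, the only solution $\lambda_0$ of $\rho_a=b\mu_1+(1-b)\lambda_0$ is

$$\lambda_0=\mu_1+\frac{\mu-\mu_1}{(1-a)(1-b)}=\rho_{a+(1-a)b}.$$

By Equation 3, $b\in A(\rho_a)$ exactly when $a+(1-a)b\le\alpha^*$. Since $\alpha^*<1$, this is Equation 4. ∎

**Proof of Theorem 2.** Fix $\mu\in\mathcal F(\mathcal P_0^{\rm all})$.

**Statement 2.** By Equations 2 and 3, the pairs in $(0,1)\times\mathcal P_0^{\rm all}$ that represent $\mu$ are precisely $(a,\rho_a)$ with $0<a\le\alpha^*$. By Equation 4, such a $\rho_a$ lies in $\mathcal Q_0$ if and only if $a=\alpha^*$. Take $\mu_0^*=\rho_{\alpha^*}$.

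**Statement 1.** We have just shown that every member of $\mathcal F(\mathcal P_0^{\rm all})$ arises from exactly one pair in $(0,1)\times\mathcal Q_0$. As $\mathcal F(\mathcal Q_0)\subseteq\mathcal F(\mathcal P_0^{\rm all})$, both claims follow.

**Statement 3.** Here $\mu_0=\rho_\alpha$. By Equation 4, $A(\mu_0)$ is nonempty and has maximum $(\alpha^*-\alpha)/(1-\alpha)$. ∎

### 2.2 Restricted families of components

The number $\alpha^*$ is usually handled through the set of ratios

$$R(\mu,\mu_1)=\{\mu(B)/\mu_1(B):B\in\mathcal A,\ \mu_1(B)>0\}.$$

The lower bounds of this set are exactly the members of $I$, which recovers the known formula $\alpha^*=\inf R(\mu,\mu_1)$. After Part 1, however, we used only the existence of a threshold and never its value. The proof therefore applies where the ratio formula fails.

**Proposition 4.** *Let $\mathcal K$ be a convex family of probability measures that contains $\mu_1$ and is closed in total variation. Then Theorem 2 holds with $\mathcal K\setminus\{\mu_1\}$ in place of $\mathcal P_0^{\rm all}$ throughout, including in the definitions of $\mathcal Q_0$ and $A$.*

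**Proof.** Only Equation 3 needs to be replaced. Let $\mu\in\mathcal F(\mathcal K\setminus\{\mu_1\})$ and $J=\{a<1:\rho_a\in\mathcal K\}$. The set $J$ contains a positive number and lies inside $I$. It is closed, because $a\mapsto\rho_a$ is continuous in total variation on the closed set $I$. It is downward closed by convexity, because $\rho_a$ lies between $\mu_1$ and $\rho_{a'}$ whenever $a<a'<1$. Hence $J=(-\infty,\max J]$ with $\max J\in(0,1)$, and $\max J$ takes the role of $\alpha^*$. ∎

For example, take $\mathcal K=\{\mathrm{Bernoulli}(p):1/2\le p\le3/4\}$, $\mu_1=\mathrm{Bernoulli}(1/2)$ and $\mu=\mathrm{Bernoulli}(5/8)$. The largest feasible proportion is then $1/2$, whereas $\inf R(\mu,\mu_1)=3/4$.

## 3 Transformations that leave $\alpha^*$ unchanged

Jain et al. (2016, Section 4) also showed that $\alpha^*$ is unchanged when each data point is replaced by a suitable score. For completeness, we derive this from the description of $\alpha^*$ as a threshold. The argument is that of Lin and Long (2018, Theorem 1), written for a general transformation, and we claim no further simplification of it.

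Suppose that the measures in Equation 1 have densities $f=\alpha f_1+(1-\alpha)f_0$, with $\mu_0\ne\mu_1$. For a measurable map $\tau$ into a space $(\mathcal X_\tau,\mathcal A_\tau)$, let $\nu$ and $\nu_1$ be the images of $\mu$ and $\mu_1$. We say that $\tau$ *preserves* $\alpha^*$ if $\inf R(\nu,\nu_1)=\inf R(\mu,\mu_1)$.

The main example is a classifier that separates labeled from unlabeled data. Let $X$ have density $f$ and class label $Y$, so that $p(Y=1)=\alpha$ and $X$ has density $f_1$ given $Y=1$. Let $S\in\{0,1,2\}$ record whether $X$ is unlabeled, labeled or dropped. Assume that $X$ has density $f$ given $S=0$ and density $f_1$ given $S=1$, and that $c=p(S=0)/p(S=1)\in(0,\infty)$.

**Theorem 5 (Jain et al., 2016).** *The score $\tau(x)=p(S=1\mid X=x,\,S\in\{0,1\})$ preserves $\alpha^*$. Wherever $f(x)>0$,*

$$\tau(x)=\frac{f_1(x)}{f_1(x)+cf(x)}<1,\qquad p(Y=1\mid X=x)=\frac{c\,\alpha\,\tau(x)}{1-\tau(x)}.$$

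**Proof.** The first formula is Bayes' rule. It gives $c\tau/(1-\tau)=f_1/f$, and the second follows because the posterior equals $\alpha f_1/f$. Where $f=0$, we also have $f_1=0$, and we set $\tau=0$. Then $\{f<af_1\}=\{\tau>1/(1+ca)\}$ for every $a>0$, so Theorem 6 below applies. ∎

### 3.1 A general condition on the transformation

**Theorem 6.** *Suppose that for every $a>0$ there is $C_a\in\mathcal A_\tau$ with $\{f<af_1\}=\tau^{-1}(C_a)$. Then $\tau$ preserves $\alpha^*$.*

**Proof.** It suffices to show that $a\mu_1\le\mu$ if and only if $a\nu_1\le\nu$, for every $a>0$. The forward implication follows by taking preimages. For the converse, the integral of $f-af_1$ is smallest over the set where that function is negative. Thus, for every $B\in\mathcal A$,

$$\mu(B)-a\mu_1(B)\ \ge\ \int_{\{f<af_1\}}(f-af_1)\ =\ \nu(C_a)-a\nu_1(C_a)\ \ge\ 0.\qquad∎$$

Jain et al. (2016) consider $\tau=H\circ\tau_d$, where $H$ is one-to-one and $\tau_d=f/f_1$, with value $\infty$ where $f_1=0$. Here one takes $C_a=H([0,a)\cap\tau_d(\mathcal X))$, provided these sets are measurable. Their proof also treats such images as measurable. Some assumption of this kind is necessary, since the trivial $\sigma$-algebra on $\mathcal X_\tau$ gives $\inf R(\nu,\nu_1)=1$.

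## 4 Related work

Blanchard et al. (2010) established that every $\lambda\ne\mu_1$ contains a largest proportion $\kappa(\lambda)<1$ of $\mu_1$, and that this proportion gives the only decomposition whose remainder lies in $\mathcal Q_0$. They also obtained $\kappa(\lambda)=\inf R(\lambda,\mu_1)$; see Blanchard et al. (2016, Section 4) for a summary. The proof of Theorem 2 by Jain et al. (2016) uses three lemmas: one equates two notions of identifiability, one proves the ratio formula, and one gives an identifiability criterion for arbitrary families. It then treats $\mu_0^*\in\mathcal Q_0$ and Statement 3 by two separate maximality arguments.

The shortest earlier route known to us combines the results of Blanchard et al. with a computation in Zhu et al. (2023, Section 2.1). It has four steps:

1. Introduce the functional $\kappa$ on all probability measures, and show that the maximum is attained and is below one except at $\mu_1$.
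2. Identify $\kappa$ with an infimum of ratios.
3. Apply that formula to both $\mu$ and $\mu_0$ to obtain $\kappa(\mu)=\alpha+(1-\alpha)\kappa(\mu_0)$.
4. Translate back, using $A(\lambda)=(0,\kappa(\lambda)]$ and $\mathcal Q_0=\{\kappa=0\}$.

Part 1 of Lemma 3 is the elementary core of the first two steps, carried out for the single measure $\mu$. The rest is replaced by the multiplication of two stretch factors in Part 2. No second extremal problem is posed, and no formula for an extremal value is needed, as Proposition 4 confirms. Existence, uniqueness and the error formula all appear together in Equation 4. Because the four-step route is already short, the saving over it is smaller than the saving over the original proof.

The ingredients of our argument are not new. Patra and Sen (2016) define the identifiable proportion through the family in Equation 2, and their Lemma 2 is a version of Statement 3 for distribution functions. Ramaswamy et al. (2016) use the stretch factor $1/(1-a)$ as the parameter of their estimator. The algebra of nested mixtures is the standard way to exhibit non-identifiability, and it occurs several times in the proof of Jain et al. (2016). The geometric view of the remainder as a boundary point appears in Katz-Samuels et al. (2019) and, for abstract convex sets, in Haapasalo et al. (2014). Our contribution is the arrangement, in which this algebra is used once, as an equivalence, and yields the entire theorem.

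## 5 Conclusions

We proved the max-canonical form theorem on an arbitrary measurable space, without densities or external results. Every second component of a mixture lies on one ray from the known component, as does every second component of those components. The probability measures on this ray end at a single point, and the theorem follows by measuring the distance to it. The same reasoning applies to closed convex families containing the known component, which may be useful when shape constraints on the negative class are available.
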